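# Perfect recall of order N/log log N patterns with Hebbian synapses and three-state neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We store $M$ independent ternary patterns of fixed activity in the Hebb matrix of $N$ neurons with $Q$ states, the main example being $Q=3$. A pattern is read by thresholding the local fields of one configuration. We reverse the sign of the Hebbian Hamiltonian and apply a cue with independent errors as an external field. If the cue noise and the load are small, then in equilibrium at a suitable temperature the error rate is doubly exponentially small in $N/M$. For every $c<2\log Q$ and sufficiently small cue noise, $cN/\log\log N$ patterns are recalled without error.

The constant $2\log Q$ is optimal. Above it, the expected number of errors diverges for every Hamiltonian made of a multiple of the Hebbian interaction and an arbitrary function of the spins, the cue and the target pattern. With the usual sign and equal neurons, it diverges already at order $N/\log N$. We do not bound the time needed to reach equilibrium. If the neurons may have different gains, one sweep of a local rule attains the order $N/\log\log N$ with a smaller constant.

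## 1. Introduction

Two orders of magnitude dominate the mathematical theory of Hebbian memories. If a pattern has to be recalled without error, a Hopfield network of $N$ neurons holds a multiple of $N/\log N$ patterns [MPRV87], and this cannot be improved [B99]. If a small fraction of errors is accepted, it holds $\alpha N$ patterns [N88, KP88]. That fraction is positive [L97], and the replica method predicts that it is about $e^{-1/(2\alpha)}$ for small $\alpha$ [AGS87].

For neurons with more than two states there is a choice of Hamiltonian, and one would like to know the best one. An argument based on mutual information singled out the Blume–Emery–Griffiths (BEG) Hamiltonian for three states [DK00, BV02]. Löwe and Vermet [LV05] compared this network rigorously with the simple threshold network of [BS92]. They proved perfect recall of order $N/\log N$ patterns for both, and approximate storage of order $N$ patterns for the BEG network. At low activity their bounds favour the simpler model. Their work therefore leaves open which Hamiltonian is best, and whether the choice affects more than a constant.

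We answer these questions for networks which interact through the Hebb matrix and are read by the threshold map of [BS92, LV05]. The choice affects the order of magnitude. For neurons with $Q$ states, in the limit of small load $\alpha=M/N$ and small cue noise, the least possible equilibrium error rate is

$$\exp\left(-Q^{(2+o(1))/\alpha}\right).$$

Correspondingly, the expected number of errors can be made to vanish up to

$$M\approx 2\log Q\,\frac{N}{\log\log N}$$

patterns, and not beyond. The optimum is attained by a Hamiltonian in which the Hebbian interaction has the opposite of its usual sign. Its typical configurations do not resemble the pattern. They cancel the cross-talk of the other patterns, and the pattern appears in their local fields. For equal neurons we also prove that this change of sign is necessary.

Cancellation of cross-talk is an old idea for neurons with real-valued outputs. It underlies the non-monotonic networks of Morita [Mo93], for which error-free retrieval at linear load has been studied by geometric and mean-field arguments [YMA93, SF93, KM25]. It also underlies the two-stage dynamics of [YA96]. Our question is how much cancellation finitely many states allow. To our knowledge, the doubly exponential law, the order $N/\log\log N$ and the bounds valid for all such Hamiltonians are new.

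Several other precedents should be named. The Hopfield model with reversed sign has been studied as a spin glass [No98, S13]. A similar quadratic energy governs the spiking networks of [BMD13]. With continuous spins, minimizing our Hamiltonian is dual to a regularized form of the $\ell^1$ decoder of [CT05]. The scale $Q^{-N/M}$ is familiar from the discrepancy of random matrices and the symmetric perceptron [APZ19, TMR20]. Our lower bound on the partition function adds one pattern at a time, a strategy taken from work on the Ising perceptron [T99, NS23].

Section 2 introduces the networks and the notion of recall. Section 3 states the results, and section 4 contains the proofs.

## 2. The basic setup

Fix $p\in(0,1)$. The patterns $\xi^1,\dots,\xi^M\in\{-1,0,1\}^N$ have independent entries with

$$\mathbb P(\xi_i^\mu=0)=1-p,\qquad \mathbb P(\xi_i^\mu=1)=\mathbb P(\xi_i^\mu=-1)=p/2 .$$

We put $\alpha=M/N$ and define the Hebb matrix by

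$$J_{ij}=\frac1N\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu .$$

The pattern to be recalled is $\xi^1$. A *cue* is a vector $x\in\{-1,0,1\}^N$ such that the pairs $(\xi_i^1,x_i)$ are i.i.d. and independent of the other patterns. Their law does not depend on $N$. We write

$$\delta_0=\mathbb P(\xi_i^1=0,\ x_i\ne0),\qquad \delta_1=\mathbb P(\xi_i^1\neq0,\ x_i\ne\xi_i^1),\qquad \delta=\delta_0+\delta_1 .$$

The spins take values in a fixed finite set $\mathcal A=-\mathcal A$ with $\{-1,0,1\}\subset\mathcal A\subset[-1,1]$, and $Q=|\mathcal A|$. Neuron $j$ may have a deterministic real *gain* $w_j$. Unless gains are mentioned, they all equal one.

### 2.1. The threshold read-out

For $\sigma\in\mathcal A^N$ and a threshold $W\ge0$ let

$$h_i(\sigma)=\sum_{j\ne i}J_{ij}w_j\sigma_j,\qquad T_i(\sigma)=\operatorname{sgn}(h_i(\sigma))\,\mathbf 1\{|h_i(\sigma)|>W\}.\tag{2.1}$$

Up to normalization, $T$ is the map of the simple threshold network. The classical capacity theorems ask whether $T(\sigma)=\xi^1$ for $\sigma=\xi^1$ or for $\sigma=x$. Here the network produces a random configuration $\sigma$ of its own, and we ask the same question. Its *error rate* is

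$$\operatorname{err}=\frac1N\sum_{i=1}^N\mathbb P\big(T_i(\sigma)\ne\xi_i^1\big),$$

where the probability covers the patterns, the cue and $\sigma$.

### 2.2. Gibbs networks

Consider the random probability measures on $\mathcal A^N$ of the form

$$G(\sigma)\ \propto\ \pi(\sigma)\exp\Big(\lambda\sum_{i<j}J_{ij}\,w_i\sigma_i\,w_j\sigma_j\Big),\tag{2.2}$$

where $\lambda\in\mathbb R$ and $\pi\ge0$ does not vanish identically. We call $G$ *admissible* if the function $\pi$ depends on the disorder only through $\xi^1$, $x$ and the diagonal entries $J_{jj}$. We call it *admissible in the wide sense* if $\pi$ may also depend on all the activities $|\xi_j^\mu|$. The usual Hebbian sign is $\lambda\ge0$.

Admissible measures allow any temperature, any crystal field and any pattern-independent interaction. They also allow a restriction to a Hamming ball around $\xi^1$, as in Newman's notion of storage. The Gibbs measures of the BEG network are admissible in the wide sense.

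### 2.3. The anti-Hebbian network

For $\theta>0$ let

$$H(\sigma)=\frac12\sum_{i,j=1}^NJ_{ij}\sigma_i\sigma_j-\theta\sum_{i=1}^Nx_i\sigma_i,\qquad G_\beta(\sigma)\propto e^{-\beta H(\sigma)} .\tag{2.3}$$

This measure is admissible, with $\lambda=-\beta$. From any initial state, it is the limiting law of the usual random asynchronous dynamics. In that dynamics the selected neuron $i$ takes the value $u\in\mathcal A$ with probability proportional to $\exp\big(\beta u(\theta x_i-h_i)-\beta J_{ii}u^2/2\big)$.

### 2.4. The single sweep

This network has three states and parameters $\gamma,\kappa>0$ and $L\ge M$. Put

$$\rho_j=e^{-\kappa j/L},\qquad w_j=\gamma\rho_{j-1}N/L .$$

Start from $\sigma=0$ and visit $j=1,\dots,N$ once each. Neuron $j$ computes $u_j=x_j-h_j(\sigma)$ in the current configuration. It takes the value $\operatorname{sgn}(u_j)$ with probability $\tanh(|u_j|/\rho_{j-1})$, and otherwise stays inactive.

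## 3. Results

We begin with the anti-Hebbian network. Let $S(b)$ be the largest entropy of a probability measure on $\mathcal A$ with mean $b$. For $0<\theta<p-2\delta_1$ put

$$s=(1-p-\delta_0)\log Q+(p-\delta_1)\,S\Big(\frac{\theta+\delta_1}{p-\delta_1}\Big)>0 .$$

Since $S(0)=\log Q$, we have $s\to\log Q$ as $\theta,\delta\to0$.

**Theorem 3.1.** *Assume $0<\theta<p-2\delta_1$. Let $\sigma$ have law $G_\beta$, and let $W=\theta/2$. For every $\varepsilon\in(0,s)$ there are $\alpha_0,\beta_0,\omega>0$ with the following property. If $N$ is large and*

$$\alpha\le\alpha_0,\qquad \beta_0\le\beta\le N^\omega,\qquad \alpha\log\beta\le2(s-\varepsilon),$$

*then $\mathbb P(T_i(\sigma)\neq\xi_i^1)\le e^{-\beta}$ for every $i$. In particular:*

1. *If $(\log N)^{-1/2}\le\alpha\le\alpha_0$ and $\beta=e^{2(s-\varepsilon)/\alpha}$, then $\operatorname{err}\le\exp(-e^{2(s-\varepsilon)/\alpha})$.*
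2. *Let $c<2s$, $M\le cN/\log\log N$ and $\beta=4\log N$. For large $N$, with probability at least $1-N^{-2}$, all $M$ patterns are recalled without error, each from its own cue. Hence this holds almost surely for all large $N$.*

*The same statements hold if the spins in a given set of at most $\sqrt N$ sites are frozen at $0$.*

The next theorem bounds what any other choice can achieve. Its last part does not require a Hamiltonian.

**Theorem 3.2.** *For every $\varepsilon>0$ there is $\alpha_0>0$ such that the following holds for all large $N$, all $(\log N)^{-1/2}\le\alpha\le\alpha_0$, all gains and all thresholds $W$.*

1. *If the law of $\sigma$ is admissible, then $\operatorname{err}\ge\exp(-Q^{(2+\varepsilon)/\alpha})$.*
2. *If it is admissible in the wide sense, then $\operatorname{err}\ge\exp(-Q^{(2+\varepsilon)/(p\alpha)})$.*
3. *Let $I$ be a given set of neurons which only listen. This means that $\sigma$ vanishes on $I$ and is an arbitrary function of $\xi^1$, $x$, the entries $(\xi_j^\mu)_{j\notin I,\,\mu\le M}$ and independent randomness. Then for $i\in I$,*
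$$\mathbb P\big(\xi_i^1\neq0,\ \xi_i^1h_i(\sigma)\le0\big)\ge\exp(-Q^{(2+\varepsilon)/\alpha}).$$
*If $|I|=\lfloor\sqrt N\rfloor$ and $M=\lfloor cN/\log\log N\rfloor$ with $c>2\log Q$, this event occurs for some $i\in I$ with probability tending to one.*

With the usual sign, the error rate is at best singly exponential.

**Theorem 3.3.** *Let all gains equal one, and let the law of $\sigma$ be admissible in the wide sense with $\lambda\ge0$. There is $C=C(p,\mathcal A)$ such that $\operatorname{err}\ge e^{-C/\alpha}$ for all large $N$, all $N^{2/3}\le M\le N$ and all $W$. In particular, the expected number of errors diverges if $2CN/\log N\le M\le N$.*

Choose $\theta$ and $\delta$ so small that $2s>(2-\varepsilon)\log Q$. Theorems 3.1 and 3.2 then combine to give the announced law.

**Corollary 3.4.** *For every $\varepsilon\in(0,1)$ there is $\delta_*>0$ such that the following holds for every cue law with $\delta\le\delta_*$.*

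1. *For small fixed load $\alpha$ and large $N$, the infimum of the error rate over all admissible measures, gains and thresholds lies between $\exp(-Q^{(2+\varepsilon)/\alpha})$ and $\exp(-Q^{(2-\varepsilon)/\alpha})$.*
2. *Let $M=\lfloor cN/\log\log N\rfloor$. If $c\le(2-\varepsilon)\log Q$, the expected number of errors of the network (2.3), with suitable $\theta$ and $\beta$, tends to zero. If $c>2\log Q$, the expected number of errors is $N^{1-o(1)}$ for every admissible measure.*

Finally, the order $N/\log\log N$ can be reached quickly.

**Theorem 3.5.** *There are $\gamma,\kappa,\delta_*,c,C>0$, depending only on $p$, with the following property. Let $N$ be large, $\delta\le\delta_*$, $\max(M,\sqrt N)\le L\le N$ and $W=1/2$. Then the configuration produced by the single sweep satisfies*

$$\mathbb P(T_i(\sigma)\ne\xi_i^1)\le C\exp\big(-\tfrac14e^{\kappa N/L}\big)+e^{-cL}\qquad\text{for all } i .$$

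*In particular, if $M\le L=\lfloor\kappa N/(2\log\log N)\rfloor$, then almost surely, for all large $N$, every pattern is recalled without error from its own cue.*

**Remarks 3.6.**

(1) The constant has a simple explanation. With $Q^N$ configurations available, each of the $M-1$ unwanted overlaps can be reduced by a factor of about $Q^{-N/M}$. The cross-talk then has variance about $Q^{-2/\alpha}$, and perfect recall needs a variance below the order $1/\log N$.

(2) There is no conflict with [B99], since the patterns are not fixed points of our networks.

(3) Theorems 3.2 and 3.3 are uniform in $\lambda$ and $\pi$. They therefore pass to the zero-temperature limit, that is, to the uniform measure on the ground states.

(4) The event in theorem 3.2(3) is an error for every read-out with values in $\{0,\operatorname{sgn}h_i\}$. This includes the updating rule of the BEG network.

## 4. Proofs

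Throughout, $|\cdot|$ is the Euclidean norm and $N$ is large. Unless specified otherwise, $c$ and $C$ are positive constants which may depend on the fixed parameters. They do not depend on $N$, $M$, $\beta$, $\alpha_0$, the gains or the measure (2.2). We write

$$r_i=(\xi_i^1,\dots,\xi_i^M),\qquad d_i=x_i-\xi_i^1,\qquad e_1=(1,0,\dots,0)\in\mathbb R^M .$$

For $y\in\mathbb R^M$, the vector $y'$ is $y$ with its first coordinate replaced by zero.

We use four standard facts about a vector $\xi$ of independent pattern entries.

* **(F1)** $\mathbb Ee^{\xi\cdot v}\le e^{|v|^2/2}$. Hence $\mathbb Ee^{(\xi\cdot v)^2/4}\le\sqrt2$ if $|v|\le1$.
* **(F2)** $\mathbb E(\xi\cdot v)^4\le3p|v|^4$. By symmetry and the Paley–Zygmund inequality, $\mathbb P(\xi\cdot v\ge\sqrt p\,|v|/2)\ge3p/32$. With $p=1$ this covers random signs.
* **(F3)** Consider a matrix with at most $N$ rows and columns and independent centred entries in $[-1,1]$. Its operator norm is at most $C\sqrt N$ with probability at least $1-2e^{-N}$ [V18, theorem 4.4.5].
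* **(F4)** Let $g$ have independent $\mathcal N(0,p)$ entries, and let $F:\mathbb R^N\to\mathbb R$ be smooth. Then $|\mathbb EF(\xi)-\mathbb EF(g)|\le CN\max_j\|\partial_j^3F\|_\infty$. This is Lindeberg's replacement bound, see [C06].

**Proof of theorem 3.1.** Put $B=24/\theta$ and

$$\eta=\min\Big\{\frac\varepsilon4,\ \frac1{25(B+1)^2}\Big\}.$$

We take $\omega\le1/4$ and $\beta_0\ge4$. Define

$$m_\mu=\frac{\xi^\mu\cdot\sigma}N,\qquad X_\mu=\sqrt N\,m_\mu,\qquad y=m-\theta e_1 .$$

Up to a term that does not depend on $\sigma$,

$$H(\sigma)=K(\sigma)+\frac12\sum_{\mu=2}^MX_\mu^2,\qquad K(\sigma)=\frac N2y_1^2+\theta\sum_j(|d_j|-d_j\sigma_j)\ge0 .$$

For $1\le k\le M$ let

$$Z_k=\sum_\sigma\exp\Big(-\beta K(\sigma)-\frac\beta2\sum_{\mu=2}^kX_\mu^2\Big),$$

and let $\nu_k$ be the corresponding probability measure. Then $\nu_M=G_\beta$. Every summand is at most one, so $\max_\sigma\nu_k(\sigma)\le1/Z_k$.

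*Step 1: the first pattern.* Let $n_0$ and $n_1$ count the sites with $d_j=0$ at which $\xi_j^1$ is zero and non-zero respectively. Let $n_2$ count the sites with $d_j\ne0$ and $\xi_j^1\neq0$. Put $b_N=(\theta N+n_2)/n_1$.

Fix any small neighbourhood of $(1-p-\delta_0,\ p-\delta_1,\ \delta_1)$. Outside an event of probability $e^{-cN}$, it contains $(n_0,n_1,n_2)/N$. In particular $b_N<1$.

Consider the configurations with the following properties.

* Where $d_j\neq0$, we have $\sigma_j=\operatorname{sgn}d_j$. These sites contribute $-n_2$ to $\xi^1\cdot\sigma$.
* On the $n_0$ sites, $\sigma_j$ is arbitrary.
* On the $n_1$ sites, the values $\xi_j^1\sigma_j$ have prescribed frequencies, each within $1/n_1$ of the law that attains $S(b_N)$.

They satisfy $|y_1|\le Q/N$, and so $\beta K\le1$. By Stirling's formula there are $Q^{n_0}e^{n_1S(b_N)-o(N)}$ of them. As $S$ is continuous,

$$\mathbb P\big(\log Z_1<(s-\varepsilon/4)N\big)\le e^{-cN}.\tag{4.1}$$

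*Step 2: the other patterns.* For $2\le k\le M$ put

$$D_k=\log(Z_{k-1}/Z_k)\,\mathbf 1\{Z_{k-1}\ge e^{\varepsilon N/4}\}\ \ge0 .$$

Let $\mathbb E_k$ denote expectation over $\xi^k$ alone. Lemma 4.1 below, applied to $\nu_{k-1}$ with $\varepsilon/4$, gives

$$\mathbb E_kD_k\le\tfrac12\log\beta+C .$$

By Jensen's inequality, $D_k\le\frac\beta2\sum_\sigma\nu_{k-1}(\sigma)X_k^2$. So (F1) gives $\mathbb E_ke^{D_k/(2\beta)}\le\sqrt2$. Using $e^u\le1+u+u^2e^u$ for $u\geq0$, we obtain

$$\mathbb E_ke^{D_k/\beta^2}\le1+\beta^{-2}\,\mathbb E_kD_k+C\beta^{-2}\le\exp\big(\beta^{-2}(\tfrac12\log\beta+C_1)\big).$$

Choose $\alpha_0\le\eta/C_1$. By Markov's inequality, with probability at least $1-e^{-\eta N/\beta^2}$,

$$\sum_kD_k\le\frac M2\log\beta+2\eta N\le(s-\varepsilon/2)N .$$

Suppose also that the event in (4.1) does not occur. Induction on $k$ then shows that $Z_k\ge e^{\varepsilon N/4}$ for all $k$. Therefore, with probability at least $1-e^{-c\sqrt N}$,

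$$Z_M\ge Z_1\beta^{-M/2}e^{-2\eta N}\ge1 .\tag{4.2}$$

*Step 3: the overlaps are small.* On the event (4.2),

$$G_\beta(|y_1|>\theta/8)\le Q^Ne^{-\beta N\theta^2/128}\le e^{-N},$$

provided $\beta_0$ is large.

If $|y_1|\le\theta/8$, then $m_1\ge\theta/2$ and hence $|\sigma|^2\ge\theta^2N/4$. For such $\sigma$ and $\mu\ge2$, a Gaussian integral and (F4) give

$$\mathbb E_\mu e^{-\beta X_\mu^2/4}\le(1+\beta p\theta^2/8)^{-1/2}+C\beta^{3/2}N^{-1/2}\le C_2\beta^{-1/2}.$$

Let $Z'$ be the part of $Z_M$ that comes from configurations with $|y_1|\le\theta/8$ and $|y'|^2>20\eta/\beta$. These have $\frac\beta4\sum_{\mu\ge2}X_\mu^2>5\eta N$. Thus, for $\alpha_0$ small,

$$\mathbb E[Z'\mid\xi^1,x]\le e^{-5\eta N}Z_1(C_2\beta^{-1/2})^{M-1}\le e^{-4\eta N}Z_1\beta^{-M/2}.$$

Comparison with (4.2) shows that the event

$$\mathcal G=\big\{|y_1|\le\theta/8,\ |y'|^2\le20\eta/\beta\big\}$$

has probability at least $1-e^{-c\sqrt N}$ under the joint law of the disorder and $\sigma$.

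*Step 4: one neuron.* Fix $i$. Let $\tau=(\sigma_j)_{j\ne i}$ and $\hat y=y-\sigma_ir_i/N$. The vector $\hat y$ is a function of $\tau$ and of the rows $r_j$, $j\ne i$. We have

$$h_i=\theta\xi_i^1+\xi_i^1\hat y_1+U,\qquad U=r_i'\cdot\hat y' .$$

On $\mathcal G$,

$$|\hat y_1|<\theta/4,\qquad |\hat y'|^2\le50\eta/\beta .\tag{4.3}$$

Under (4.3), an error at $i$ requires $|U|>\theta/4$.

Let $\hat G$ be the Gibbs measure of the system without neuron $i$. It is independent of $r_i'$. The marginal law of $\tau$ under $G_\beta$ is proportional to $\hat G(\tau)\Psi(\tau)$, where

$$\Psi(\tau)=\sum_{u\in\mathcal A}\exp\big(\beta u(\theta x_i-h_i)-\beta J_{ii}u^2/2\big).$$

The inactive state $u=0$ shows that $\Psi\ge1$, so the normalizing constant is at least one. Under (4.3) we also have $\Psi\le Qe^{\beta(3+|U|)}$. Moreover,

$$\mathbf 1\{|U|>\theta/4\}\le e^{B\beta|U|-6\beta}.$$

We integrate over $r_i'$ first. By (F1) and (4.3),

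$$\mathbb P\big(\{T_i(\sigma)\ne\xi_i^1\}\cap\mathcal G\big)\le Qe^{-3\beta}\cdot2\exp\big(25(B+1)^2\eta\beta\big)\le2Qe^{-2\beta}.$$

Since $\beta_0\le\beta\le N^{1/4}$, adding $\mathbb P(\mathcal G^c)$ gives a total of at most $e^{-\beta}$.

Part 1 is a special case, after decreasing $\alpha_0$ so that $\beta\ge\beta_0$. In part 2 we have $\alpha\log\beta\le c+o(1)$. A union bound over $NM$ events of probability at most $N^{-4}$, followed by the Borel–Cantelli lemma, gives the claim.

If the spins in a set $I$ with $|I|\le\sqrt N$ are frozen, restrict the sum over $j$ in $K$ and the counts in step 1 to $j\notin I$. For $i\in I$, take $\Psi=1$ in step 4. Nothing else changes. □

It remains to bound the cost of one more pattern.

**Lemma 4.1.** *For every $\varepsilon>0$ there are $C,\omega>0$ such that the following holds for large $N$ and $2\le\beta\le N^\omega$. Let $\nu$ be a probability measure on $\mathcal A^N$ with $\max_\sigma\nu(\sigma)\le e^{-\varepsilon N}$, and put*

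$$\Phi(v)=\sum_\sigma\nu(\sigma)\exp\Big(-\frac{\beta(v\cdot\sigma)^2}{2N}\Big).$$

*Then a random pattern $\xi$ satisfies $\mathbb E[-\log\Phi(\xi)]\le\frac12\log\beta+C$.*

**Proof of lemma 4.1.** Write $\langle\cdot\rangle$ for averages under $\nu$. Two points of $\mathcal A^N$ in a ball of radius $2\zeta\sqrt N$ differ in at most $C\zeta^2N$ coordinates. So we can fix $\zeta\in(0,1)$ such that every such ball contains at most $e^{\varepsilon N/2}$ points of $\mathcal A^N$. Put $D=2+8/\zeta^2$.

The matrix $\Sigma=\langle\sigma\sigma^{\mathsf T}\rangle/N$ has trace at most one. Let $V$ be spanned by its eigenvectors with eigenvalues above $\beta^{-2D-5}$. For $\omega$ small, $\dim V\le\sqrt N$. Write $v=v^V+v^\perp$ for the orthogonal decomposition of a vector.

The ball of radius $\sqrt N$ in $V$ is covered by $(3/\zeta)^{\dim V}$ balls of radius $\zeta\sqrt N$. Hence at most $(3/\zeta)^{\sqrt N}e^{\varepsilon N/2}$ configurations have $|\sigma^\perp|<\zeta\sqrt N$. The set $\Gamma=\{|\sigma^\perp|\ge\zeta\sqrt N\}$ therefore has $\nu(\Gamma)\ge1/2$.

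We first treat the Gaussian vector $g$ of (F4). Put $v_\sigma=p|\sigma^\perp|^2/N$, which lies in $[p\zeta^2,1]$ on $\Gamma$. A Gaussian integral and Jensen's inequality give

$$\mathbb E[\Phi(g)\mid g^V]=\Big\langle(1+\beta v_\sigma)^{-1/2}\exp\Big(-\frac{\beta(g^V\cdot\sigma)^2}{2N(1+\beta v_\sigma)}\Big)\Big\rangle\ge(8\beta)^{-1/2}e^{-Y/(2\zeta^2)}.$$

Here $Y$ is the average of $(g^V\cdot\sigma)^2/(pN)$ under $\nu(\cdot\mid\Gamma)$. Again by Jensen's inequality, $\mathbb Ee^{Y/4}\le\sqrt2$.

The function $u\mapsto e^{-\beta u^2/2}$ is $\sqrt\beta$-Lipschitz. For a unit vector $v\perp V$, the Cauchy–Schwarz inequality thus gives

$$(v\cdot\nabla\Phi)^2\le\beta\,v^{\mathsf T}\Sigma v\le\beta^{-2D-4}.$$

By the Gaussian Poincaré inequality, $\operatorname{Var}(\Phi(g)\mid g^V)\le\beta^{-2D-4}$.

Let $t_*=8\zeta^{-2}\log\beta$. For $0\le t\le t_*$ put $\ell_t=(8\beta)^{-1/2}e^{-t}$, so that $\ell_t\ge\beta^{-D}$. The inequalities of Markov and Chebyshev give

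$$\mathbb P(\Phi(g)<\ell_t/2)\le\sqrt2\,e^{-\zeta^2t/2}+4\beta^{-4}.$$

Fix a smooth $\psi$ with $\mathbf 1_{(-\infty,1/4]}\le\psi\le\mathbf 1_{(-\infty,1/2)}$. We have $|\partial_j^k\Phi|\le C(\beta/N)^{k/2}$ for $k\le3$. The error in (F4) for $F=\psi(\Phi/\ell_t)$ is therefore at most $C\beta^{3D+3/2}N^{-1/2}$. This is below $\beta^{-4}$ for $\omega$ small. Since $\beta^{-4}=e^{-\zeta^2t_*/2}$,

$$\mathbb P(\Phi(\xi)\le\ell_t/4)\le7e^{-\zeta^2t/2}\qquad(0\le t\le t_*).\tag{4.4}$$

Finally, $0\le-\log\Phi(\xi)\le\beta\langle(\xi\cdot\sigma)^2\rangle/(2N)$, and the right-hand side has $L^2$ norm at most $\beta$ by (F2). We integrate (4.4) up to $t_*$ and use the Cauchy–Schwarz inequality on the remaining event. This gives

$$\mathbb E[-\log\Phi(\xi)]\le\log\big(4\sqrt{8\beta}\big)+14\zeta^{-2}+\beta\sqrt{7\beta^{-4}}.\qquad\square$$

We turn to the lower bounds on the error rate. The difficulty is that a Gibbs measure depends on the row $r_i$, so it might avoid an error at $i$ by adapting to that row. Convexity rules this out.

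**Proof of theorem 3.2.** We may assume $\varepsilon\le p/16$, and it suffices to prove the bounds with $10\varepsilon$ in place of $\varepsilon$. Steps 1 to 3 are valid for all $M\le N$.

*Step 1: a convexity inequality.* Let $\tau$ range over a finite set, and suppose that we are given:

* convex functions $\Psi_\tau$ on $\mathbb R$, each strictly positive or identically zero, and not all zero;
* numbers $t_\tau\ge0$;
* symmetric random variables $h_\tau$, with arbitrary joint law, such that $h_\tau=0$ whenever $t_\tau=0$.

Put $\Psi_\tau^*=\max\{\Psi_\tau(t_\tau),\Psi_\tau(-t_\tau)\}$. Define probability measures by $P(\tau)\propto\Psi_\tau(h_\tau)$ and $P^*(\tau)\propto\Psi_\tau^*$. We claim that

$$\mathbb E\,P(\{\tau:|h_\tau|\ge t_\tau\})\ \ge\ \sum_\tau P^*(\tau)\,\mathbb P(h_\tau\ge t_\tau).\tag{4.5}$$

Choose signs $\varsigma_\tau$ with $\Psi_\tau(\varsigma_\tau t_\tau)=\Psi^*_\tau$. Let

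$$E=\{\tau:|h_\tau|\ge t_\tau\},\qquad E'=\{\tau:\varsigma_\tau h_\tau\ge t_\tau\}\subset E .$$

By convexity, $\Psi_\tau(h_\tau)\le\Psi_\tau^*$ off $E$, and $\Psi_\tau(h_\tau)\ge\Psi_\tau^*$ on $E'$. Hence, whenever $P^*(E')>0$,

$$P(E)\ge\frac{P^*(E')}{P^*(E')+P^*(E^c)}\ge P^*(E').$$

Taking expectations and using symmetry proves (4.5).

*Step 2: large fields at inactive sites force errors.* Let $a=(w_j\sigma_j)_j$, and let $a^{(i)}$ be $a$ with its $i$th coordinate set to zero. For a large constant $A\ge1$, depending only on $p$, put

$$\mathcal I=\big\{i:\ \xi_i^1=0,\ |h_i|\ge A|a^{(i)}|/\sqrt N\big\}.$$

We claim that

$$\operatorname{err}\ge\frac p{4N}\sum_i\mathbb P(i\in\mathcal I)-e^{-cN}.\tag{4.6}$$

Let $J^\circ$ be $J$ without its diagonal. Outside an event of probability $e^{-cN}$, two properties hold. First, $\|J^\circ\|\le C$, by (F3). Second, for every $i$ with $\xi_i^1=0$ and for either sign, at least $pN/3$ sites $k$ satisfy $\xi_k^1\ne0$ and $\pm\xi_k^1J_{ki}\le0$. Indeed, given $r_i$, these events are independent over $k\ne i$ and have probability at least $p/2$.

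Assume both properties, and suppose that some $i\in\mathcal I$ is read correctly. Then $W\ge A|a^{(i)}|/\sqrt N$. So at most $C^2N/A^2\le pN/12$ sites $k$ have $|(J^\circ a^{(i)})_k|>W$. For $k\ne i$,

$$h_k=(J^\circ a^{(i)})_k+a_iJ_{ki}.$$

Therefore at least $pN/4$ sites with $\xi_k^1\neq0$ have $\xi_k^1h_k\le W$, and these are misread. The only other possibility is that all of $\mathcal I$ is misread. In both cases there are at least $p|\mathcal I|/4$ errors, which proves (4.6).

*Step 3: conditioning on the other rows.* Fix $i$, and let $\Lambda\subset\{2,\dots,M\}$ be the support of $r_i'$. Let $\mathcal H$ be generated by $\xi^1$, $x$, the rows $r_j$ for $j\ne i$, and $|\Lambda|$. In the wide-sense case, add $\Lambda$ itself.

For $\tau=(\sigma_j)_{j\neq i}$ write $a=a^{(i)}$, and put

$$h_\tau=\frac1N\sum_{\mu\ge2}\xi_i^\mu\,(\xi^\mu\cdot a),\qquad t_\tau=\frac{A|a|}{\sqrt N}.$$

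If $\xi_i^1=0$, then $h_i=h_\tau$. In that case the marginal law of $\tau$ under (2.2) is proportional to $\Psi_\tau(h_\tau)$, where

$$\Psi_\tau(h)=\exp\Big(\lambda\sum_{j<k}J_{jk}a_ja_k\Big)\sum_{u\in\mathcal A}\pi(u,\tau)\,e^{\lambda w_iuh}.$$

These functions are convex and $\mathcal H$-measurable. So on $\{\xi_i^1=0\}$, inequality (4.5) gives

$$\mathbb P(i\in\mathcal I\mid\mathcal H)\ge\sum_\tau P^*(\tau)\,\mathbb P(h_\tau\ge t_\tau\mid\mathcal H).\tag{4.7}$$

To bound the last probability, let $R\le1$. Suppose that at least $n$ indices $\mu\in\Lambda$ satisfy $|\xi^\mu\cdot a|\ge R|a|$, and that

$$k=\lceil8A^2N/(nR^2)\rceil\le n .$$

Split $\Lambda$ into $k$ blocks, each containing at least $n/(2k)$ of these indices. By (F2) for random signs, each block contributes at least $\frac{R|a|}{2N}\sqrt{n/(2k)}$ to $h_\tau$ with probability at least $3/32$. The blocks are independent, and the $k$ contributions add up to at least $t_\tau$. Hence

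$$\mathbb P(h_\tau\ge t_\tau\mid\mathcal H,\Lambda)\ge\exp\Big(-\frac{CN}{nR^2}\Big).\tag{4.8}$$

*Step 4: conclusion.* For part 1, apply lemma 4.2 below to the sites $j\ne i$ and the $m=M-1$ patterns $\mu\ge2$. With probability $1-o(1)$, we have $|\Lambda|\ge pM/2$, and every $\tau$ has at least $\varepsilon m$ indices with

$$|\xi^\mu\cdot a|\ge R|a|,\qquad R=Q^{-(1+3\varepsilon)N/m}.$$

Given $\mathcal H$, the set $\Lambda$ is uniform among the sets of its size. For each fixed $\tau$, Chebyshev's inequality shows that $\Lambda$ contains at least $n=p\varepsilon M/4$ of these indices with probability at least $1/2$. Since $1/\alpha$ and $1/R$ are $N^{o(1)}$, the condition $k\le n$ holds. Now (4.6)–(4.8) give

$$\operatorname{err}\ge c\exp\big(-C\alpha^{-1}Q^{(2+7\varepsilon)/\alpha}\big)-e^{-cN}.$$

The first term is $\exp(-N^{o(1)})$, so the second is negligible. For $\alpha_0$ small the bound is at least $\exp(-Q^{(2+10\varepsilon)/\alpha})$.

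For part 2, condition on $\Lambda$, which is independent of the other rows. It satisfies $|\Lambda|\ge(1-\varepsilon)pM$ with probability $1-o(1)$. Apply lemma 4.2 to the $m=|\Lambda|$ patterns indexed by $\Lambda$. Then (4.8) holds for every $\tau$ with $n=\varepsilon m$ and $R^{-2}\le Q^{(2+9\varepsilon)/(p\alpha)}$. We conclude as before.

For part 3, apply lemma 4.2 to the sites outside $I$. Condition on their rows and on $\xi^1$, $x$ and $\sigma$. For $i\in I$ we have

$$h_i=\xi_i^1\,\frac{\xi^1\cdot a}N+h_\tau,\qquad \frac{|\xi^1\cdot a|}N\le\frac{|a|}{\sqrt N}\le t_\tau .$$

If $\xi_i^1\ne0$, the event $\xi_i^1h_\tau\le-t_\tau$ therefore implies $\xi_i^1h_i\le0$. The rows $r_i'$, $i\in I$, are still independent and have their original law. So the estimate made for part 1 applies to this event, independently for different $i$. This proves the stated bound.

Now let $M=\lfloor cN/\log\log N\rfloor$ with $c>2\log Q$. For $\varepsilon$ small the conditional probability of the event is $N^{-o(1)}$. With high probability at least $p|I|/2$ sites of $I$ have $\xi_i^1\ne0$. The last assertion follows. □

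The next lemma says that no configuration cancels more cross-talk than counting permits. Its proof uses the division into compressible and incompressible vectors from [RV08].

**Lemma 4.2.** *For $0<\varepsilon\le p/16$ there is $\alpha_0>0$ with the following property. Take $m$ independent patterns, where $N(\log N)^{-2/3}\le m\le\alpha_0N$, and put $R=Q^{-(1+3\varepsilon)N/m}$. Let the gains be arbitrary, and possibly zero at some sites. With probability $1-o(1)$, uniformly in $m$ and in the gains, every vector $a=(w_j\sigma_j)_j$ with $\sigma\in\mathcal A^N$ satisfies $|\xi^\mu\cdot a|\ge R|a|$ for at least $\varepsilon m$ indices $\mu$.*

**Proof of lemma 4.2.** The vector $a=0$ needs no argument. Put $\bar\alpha=m/N$ and $k=\lceil R^{-2}\rceil=N^{o(1)}$. Write $a=u+v$, where $u$ consists of the $k$ coordinates of largest modulus. Then $\|v\|_\infty\le R|a|$.

Suppose first that $|v|\ge\bar\alpha|a|$. Condition on $\xi^\mu\cdot u$ and apply the Berry–Esseen theorem to $\xi^\mu\cdot v$. This gives

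$$\mathbb P(|\xi^\mu\cdot a|<R|a|)\le C\,\frac{R|a|+\|v\|_\infty}{|v|}\le\frac{CR}{\bar\alpha}.$$

We have $(1+3\varepsilon)(1-\varepsilon)\ge1+\varepsilon$. The probability that the conclusion fails for some such $a$ is thus at most

$$Q^N2^m(CR/\bar\alpha)^{(1-\varepsilon)m}\le(2C/\bar\alpha)^{\bar\alpha N}Q^{-\varepsilon N}.$$

This tends to zero if $\alpha_0$ is small.

Suppose next that $|v|<\bar\alpha|a|$, so that $|u|\ge|a|/2$. There are at most $(NQ)^k=e^{o(m)}$ possible vectors $u$. By (F2), Hoeffding's inequality and a union bound, with probability $1-o(1)$ each of them satisfies $|\xi^\mu\cdot u|\ge\sqrt p\,|u|/2$ for at least $pm/8$ indices.

By (F3), with probability $1-o(1)$ all the vectors $v$ in question satisfy

$$\sum_\mu(\xi^\mu\cdot v)^2\le CN|v|^2\le C\bar\alpha m|a|^2 .$$

For $\alpha_0$ small, at most $pm/16$ indices then have $|\xi^\mu\cdot v|>\sqrt p\,|a|/8$. So at least $pm/16\ge\varepsilon m$ indices have $|\xi^\mu\cdot a|\ge\sqrt p\,|a|/8\ge R|a|$. □

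For the usual sign, the convexity inequality can be applied a second time, now to a pattern instead of a neuron.

**Proof of theorem 3.3.** We use steps 1 to 3 of the proof of theorem 3.2, in the wide-sense version, with $a=\tau$. We work on the event that $\xi_i^1=0$ and $|\Lambda|\ge pM/2$, which has probability $1-p-o(1)$. Put

$$v_\mu(\tau)=\sum_{j\ne i}|\xi_j^\mu|\,\tau_j^2 .$$

The measure in (4.7) has the form

$$P^*(\tau)\propto\tilde\pi(\tau)\exp\Big(\frac\lambda{2N}\sum_{\mu\ge2}(\xi^\mu\cdot\tau)^2\Big),$$

where $\tilde\pi$ depends only on $\xi^1$, $x$ and the activities.

Fix $\mu\in\Lambda$ and condition on everything except the signs of $\xi^\mu$. Since $\lambda\ge0$, the weight of $\tau$ is a convex function of $\xi^\mu\cdot\tau$. By (4.5) and (F2),

$$\mathbb E\,P^*\big(|\xi^\mu\cdot\tau|\ge\tfrac12\sqrt{v_\mu(\tau)}\big)\ge3/32 .$$

Now draw $\tau$ from $P^*$. With joint probability at least $3/64$, the event inside $P^*$ holds for at least $3|\Lambda|/64$ indices $\mu\in\Lambda$.

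Two further properties hold with probability $1-o(1)$, simultaneously for all $\tau$.

* By (F3) for the matrix $(|\xi_j^\mu|-p)$, we have $\sum_\mu(v_\mu-p|\tau|^2)^2\le CN|\tau|^2$. If $\tau$ has at least $\sqrt N$ non-zero coordinates, then $v_\mu\ge p|\tau|^2/2$ for all but $C\sqrt N=o(M)$ indices.
* There are $e^{o(M)}$ configurations with fewer non-zero coordinates. By (F2) and a union bound, each has $|\xi^\mu\cdot\tau|\ge\sqrt p\,|\tau|/2$ for at least $p|\Lambda|/8$ indices in $\Lambda$.

So with probability at least $c$, the sample $\tau$ satisfies $|\xi^\mu\cdot\tau|\ge c|\tau|$ for at least $cM$ indices in $\Lambda$. We apply (4.8) with $R=c$ and $n=cM$. This is allowed because $k\le C/\alpha\le n$. Then (4.6) and (4.7) give $\operatorname{err}\ge ce^{-C/\alpha}-e^{-cN}$. Since $1\le1/\alpha\le N^{1/3}$, the theorem follows. □

The last proof views the sweep as a stochastic approximation with geometrically decreasing steps. Such steps were used for corrupted linear systems in [JNR24]. Here we must also control the field of every neuron that has already been visited.

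**Proof of theorem 3.5.** Let $f=\tanh$ and $\chi_0=f'(4)/2$. Choose

$$\gamma=\frac{3p^{3/2}}{64}f\Big(\frac{\sqrt p}2\Big)<\frac18,\qquad \delta_*=\frac{\gamma^2}{16},\qquad \kappa=\min\Big\{\frac{\gamma^2}{24},\frac{\gamma p\chi_0}2\Big\}.$$

Put $q=e^{\kappa/L}$ and

$$z_j=\frac1{\rho_j}\Big(\frac1N\sum_{k\le j}w_k\sigma_kr_k-e_1\Big).$$

Then $z_0=-e_1$ and

$$z_j=q\Big(z_{j-1}+\frac\gamma L\sigma_jr_j\Big).$$

The pair $(r_j,d_j)$ is independent of the first $j-1$ steps. Given these steps and this pair, $\sigma_j$ has mean $f(U)$, where

$$U=d_j/\rho_{j-1}-r_j\cdot z_{j-1}.$$

Below, $\mathbb E'$ denotes expectation given the first $j-1$ steps, including their rows, and $z=z_{j-1}$.

*Step 1: $z_j$ stays bounded.* Let $1\le|z|\le2$. By (F2) and the Cauchy–Schwarz inequality,

$$\mathbb E'[\sigma_j\,r_j\cdot z]\le-\mathbb E'\big[(r_j\cdot z)f(r_j\cdot z)\big]+2\mathbb E'\big[|r_j\cdot z|\mathbf 1\{d_j\neq0\}\big]\le-2\gamma+4\sqrt\delta\le-\gamma .$$

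Put $Y=L(|z_j|^2-|z|^2)$. Since $|r_j|^2\le L$ and $q^2-1\le3\kappa/L$,

$$\mathbb E'Y\le12\kappa-\gamma^2\le-\gamma^2/2,\qquad |Y|\le C(1+|r_j\cdot z|).$$

By (F1), $\mathbb E'e^{cY}\le1$ for a small constant $c$. So $e^{cL|z_j|^2}$ is a supermartingale as long as $|z_j|\in[1,2]$.

While $|z_j|\le2$, the steps have length $O(L^{-1/2})$. If $|z_j|$ ever exceeds $2$, there is therefore a time at which $|z_j|^2\in[1,2]$ and after which $|z_j|$ first leaves $[1,2]$ at the upper end. Optional stopping and a union bound over this time give

$$\mathbb P\big(\max_j|z_j|>2\big)\le Ne^{-2cL}\le e^{-cL}.\tag{4.9}$$

*Step 2: the cross-talk at neuron $i$.* For $j\ge i$ put

$$t_j=r_i'\cdot z_j,\qquad b_j=\mathbb E\big[\cosh(t_j)\,\mathbf 1\{\max_{k<j}|z_k|\le2\}\big].$$

We have $|t_i|\le2|r_i'\cdot z_{i-1}|+1$, and $r_i'$ is independent of $z_{i-1}$. So $b_i\le C$ by (F1).

Let $j>i$ and $|z|\le2$. For $\mu\ge2$, the variable $U+\xi_j^\mu z_\mu$ is independent of $\xi_j^\mu$, where $z_\mu$ denotes the $\mu$th coordinate of $z$. Taylor's formula gives

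$$\mathbb E'[\xi_j^\mu f(U)]=-p\chi z_\mu+O(z_\mu^2),\qquad \chi=\mathbb E'f'(U).$$

The event $\{d_j=0,\ |r_j\cdot z|\le4\}$ has probability at least $1/2$, so $\chi_0\le\chi\le1$. We multiply by $\xi_i^\mu$ and sum over $\mu\ge2$. As $\sum_\mu z_\mu^2\le4$,

$$t_j=q\Big(1-\frac{\gamma p\chi}L\Big)t_{j-1}+O(1/L)+\Delta,$$

where

$$\Delta=\frac{q\gamma}L\big(\sigma_j\,r_i'\cdot r_j-\mathbb E'[\sigma_j\,r_i'\cdot r_j]\big).$$

By the choice of $\kappa$, the coefficient of $t_{j-1}$ lies in $[0,1/q]$. The variable $\Delta$ is centred and $|r_i'|^2\le L$, so (F1) gives $\mathbb E'e^{\pm\Delta}\le e^{C/L}$. Hence

$$\mathbb E'\cosh t_j\le e^{C/L}\cosh(t_{j-1}/q)\le e^{C/L}(\cosh t_{j-1})^{1/q},$$

where the last step uses the convexity of $\log\cosh$. By Jensen's inequality, $b_j\le e^{C/L}b_{j-1}^{1/q}$. Since $1-1/q\ge\kappa/(2L)$, it follows that $b_N\le C$.

*Step 3: the read-out.* At the end of the sweep,

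$$h_i=\xi_i^1+\rho_N\,r_i\cdot z_N-w_i\sigma_i|r_i|^2/N .$$

The last term has modulus at most $\gamma<1/8$. If $|z_N|\le2$, an error at $i$ thus requires $|t_N|\ge3/(8\rho_N)-2$. Markov's inequality for $b_N$ and (4.9) give the stated bound.

For $L=\lfloor\kappa N/(2\log\log N)\rfloor$ we have $e^{\kappa N/L}\ge(\log N)^2$. A union bound over neurons and patterns, followed by the Borel–Cantelli lemma, completes the proof. □

## 5. Concluding remarks

We have kept the synapses, the three-state neurons and the read-out of the simple threshold network, and optimized over the Hamiltonian. For equal neurons, the usual sign of the interaction forces errors in expectation beyond the order $N/\log N$. The opposite sign permits perfect recall of $2\log3\cdot N/\log\log N$ patterns in the limit of small cue noise, and no admissible Hamiltonian does better. With this read-out, biquadratic couplings of BEG type can improve the constant by at most a factor $1/p$.

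Several questions remain open.

* For fixed positive cue noise, the constants $2s$ and $2\log Q$ do not agree.
* Our cues have independent errors. We do not treat errors chosen with knowledge of the other patterns.
* For Gibbs measures, our lower bounds concern the expected number of errors. Failure with probability tending to one is proved only when some neurons merely listen.
* We have no useful bound on the relaxation time of (2.3). The algorithmic barriers known for the symmetric perceptron [GKPX22] suggest that it is very long. The single sweep avoids this difficulty through unequal gains, and we do not know whether a fast rule can reach the constant $2\log Q$.
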